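\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\Part}[1]{\par\smallskip\noindent{\upshape\bfseries Part #1.}\ }
\newcommand{\lik}{\mathcal{L}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\sign}{\operatorname{sign}}

\title{A Sharp Dimension Limit for the Adaptive LASSO-Penalized BIC in Gaussian Location Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Penalizing the component means is a common way to fit Gaussian mixtures when most variables are noise. The adaptive LASSO-penalized BIC (ALPBIC) rests on a penalty that is multiplied by the mixing proportions, and it was proposed for dimensions $p$ growing like any power of the sample size $n$. We find its dimension limit when the penalized likelihood is maximized globally. The model is a fixed mixture with known identity covariance, padded with noise variables so that $p/n\to c$. Over a stated range of tunings, the fit is sparse and consistent below an explicit Kullback--Leibler threshold $c^*$, and it loses a cluster above it. Under a non-degeneracy condition, we also identify the number of components selected. In this model, no positive power of the proportions and no weights of subexponential size exclude the noise beyond linear growth, whereas the unweighted LASSO does so for all polynomial growth. Related finite-sample bounds allow arbitrary data and estimated covariance matrices.
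\end{abstract}

\section{Introduction}
Model-based clustering usually starts from a finite Gaussian mixture. For observations $x_1,\dots,x_n\in\mathbb{R}^p$, a mixture with $G$ components has likelihood $\lik(\vartheta)=\prod_i\sum_g\pi_g\phi(x_i\mid\mu_g,\Sigma_g)$, and $G$ is commonly chosen by the Bayesian information criterion \citep[BIC;][]{schwarz}. The BIC charges about $p\log n$ for each mean, so it keeps too few components when $p$ is large. \citet{bm12,bm14} respond by maximizing
\begin{equation}\label{eq:pen}
\lik_{\rm pen}(\vartheta)=\log\lik(\vartheta)-n\sum_{g=1}^G\pi_g^aP_g(\mu_g),
\qquad P_g(\mu)=\sum_{j=1}^pt_{gj}|\mu_j|,
\end{equation}
with $a=1$ and thresholds $t_{gj}=\lambda_nw_{gj}$. Their second paper uses the adaptive weights $w_{gj}=|\tilde\mu_{gj}|^{-\gamma}$ of \citet{zou}, where the pilot $\tilde\mu$ maximizes the unpenalized likelihood. The fits $\hat\vartheta$ are then compared through
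\begin{equation}\label{eq:alp}
\text{ALPBIC}=2\log\lik(\hat\vartheta)-\tilde\rho\log n-\frac{2n}{G}\sum_{\hat\mu_{gj}\neq0}t_{gj}\Big\{|\hat\mu_{gj}|+\frac{v_{gj}}{|\hat\mu_{gj}|}-\sign(\hat\mu_{gj})\Big\}.
\end{equation}
Here $\tilde\rho$ counts the non-zero parameters, and $v_{gj}$ is a diagonal entry of the inverse unit information for $\mu_g$. The theorem of \citet{bm14} allows $p=O(n^\kappa)$ for any $\kappa$. However, it is a statement about some local maximizer, with $G$ known or estimated separately. It leaves open how large $p$ can be for the procedure as defined, which maximizes \eqref{eq:pen} and then chooses $G$ by \eqref{eq:alp}.

The factor $\pi_g$ was introduced by \citet{khalili} for mixtures of regressions, while \citet{pan} use $a=0$ for clustering. \citet{stadler} consider $a\in\{0,1/2,1\}$ and recommend the positive values for unbalanced components. Their results for $a>0$ concern local maximizers in fixed dimension, and they point out the gap between local and global maximizers. Their high-dimensional theory takes $a=0$. For Gaussian location mixtures, \citet{pham} obtain rates that depend only logarithmically on $p$, again with $a=0$ and with the proportions bounded below. Minimax results also show that sparse mixtures can be learned when $p\gg n$ \citep{azizyan,verzelen}. We know of no previous dimension threshold for the global maximizer with $a>0$.

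We find this threshold for a fixed mixture of $G_0$ Gaussians with known identity covariance, observed together with noise variables. Let $D_k$ be the Kullback--Leibler divergence from the truth to the nearest $k$-component mixture, and let $p/n\to c$. For the tunings specified in Section~\ref{se:asymp}, the fit with $G_0$ components is sparse and consistent if $c$ is below
\begin{equation}\label{eq:cstar}
c^*=\min_{1\le k<G_0}\frac{2D_k}{G_0-k},
\end{equation}
and it loses a cluster if $c$ is above it. Under a non-degeneracy condition, the ALPBIC selects the minimizer of $2D_k+ck$. In effect, it charges $p$ for each component, however sparse the means are, and so it extends the range of the BIC by a factor of order $\log n$ only.

The cause is that a component can escape the penalty by taking a tiny proportion. It can then sit on one observation and gain about $p/2$ in log-likelihood. Placing a component on one observation is the classical device of \citet{kw} for making a mixture likelihood unbounded. Here no variance collapses, and the gain comes from the dimension. Most of our work goes into showing that no other fit gains appreciably more, and that the maximum likelihood pilot meets the required conditions.

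\section{Methodology}\label{se:method}
The proportions range over the closed simplex. We take $0^0=1$, and an empty component of a penalized fit has mean zero. For any non-negative $n\times G$ matrix $z$ with unit row sums, Jensen's inequality gives
\begin{equation}\label{eq:var}
\log\lik(\vartheta)\ge\sum_{i,g}z_{ig}\log\frac{\pi_g\phi(x_i\mid\mu_g,\Sigma_g)}{z_{ig}},
\end{equation}
with equality when the $z_{ig}$ are the posterior membership probabilities \citep[cf.][]{hathaway}. Unless stated otherwise, $z$ denotes these probabilities. Write $n_g=\sum_iz_{ig}$, $\bar x_g=\sum_iz_{ig}x_i/n_g$ and $\|v\|_\Sigma^2=v^\top\Sigma^{-1}v$.

Our approach is to modify a maximizer and to bound the resulting change through \eqref{eq:var}. Before any distribution is assumed for the data, this yields the following theorem.

\begin{theorem}\label{th:finite}
Let $a=1$ and $n,G\ge2$. Let the $P_g$ in \eqref{eq:pen} be any non-negative functions that are bounded by $B-1$ on the convex hull of the data. Suppose $(\hat\pi,\hat\mu)$ maximizes $\lik_{\rm pen}$ globally with the covariance matrices held at positive-definite values $\hat\Sigma_g$.
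\Part{a} With at most one exception, every non-empty component satisfies
\[
\|\bar x_g-\hat\mu_g\|_{\hat\Sigma_g}^2\le2\log(enB/n_g).
\]
\Part{b} Suppose also that every $\hat\Sigma_g$ equals $\hat\Sigma$, and that multiplying $\hat\Sigma$ by a positive scalar cannot increase $\lik_{\rm pen}$. Then, for all $g\ne h$,
\[
\|\hat\mu_g-\hat\mu_h\|_{\hat\Sigma}\ge\sqrt{p/n}-\sqrt{8\log(eB)}.
\]
\Part{c} If, in Part b, the $P_g$ have the LASSO form in \eqref{eq:pen}, then $d=\hat\mu_g-\hat\mu_h$ satisfies
\[
\|d\|_{\hat\Sigma}^2+2\max\{P_g(d),P_h(d)\}\ge\{p-2\log(enB)\}/n.
\]
\end{theorem}

Part a limits the squared shrinkage to the logarithm of the size of the penalty. For comparison, removing $p$ noise coordinates from an average of $n_g$ observations is a move of squared length about $p/n_g$. Parts b and c cover mixtures of factor analyzers with a common estimated covariance $\Lambda\Lambda^\top+\Psi$ and any number of factors. If $B$ is polynomial in $n$ and $p\gg n\log n$, the fitted means are driven apart at least at the rate $\sqrt{p/n}$, whatever the data and the shape of the penalty. The derivation is in Appendix~\ref{app:finite}.

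\section{Asymptotic Properties}\label{se:asymp}
From now on, the $x_i=(u_i,y_i)$ are independent and identically distributed. The vector $u_i\in\mathbb{R}^s$ has density $f_0$, a mixture of $G_0\ge2$ Gaussians with identity covariance, distinct means and positive proportions. The noise $y_i\sim N(0,I_{p-s})$ is independent of $u_i$. We keep $f_0$, $s$, $a$ and $G$ fixed, and let $p=O(n^\kappa)$ for some $\kappa$. The fitted covariance matrices are $I_p$, so we take $v_{gj}=1$ in \eqref{eq:alp}. The estimator $\hat\vartheta$ is any global maximizer of \eqref{eq:pen}, and $\hat G$ maximizes \eqref{eq:alp} over $1\le G\le G_{\max}$, where $G_{\max}\ge G_0$ is fixed. We call $\mu_{gj}$ a \emph{noise entry} if $j>s$, and abbreviate `with probability tending to one' to w.h.p.

Let $D_k$ be the minimum of $\mathrm{KL}(f_0\,\|\,f)$ over mixtures $f$ of $k$ Gaussians on $\mathbb{R}^s$ with identity covariance, and call a minimizer a \emph{best $k$-approximation}. Then $D_k>0$ for $k<G_0$ and $D_k=0$ for $k\ge G_0$. Put
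\[
k(c)=\operatorname*{arg\,min}_{k\ge1}\,(2D_k+ck),\qquad d_0=\mathrm{KL}\{f_0\,\|\,N(0,I_s)\}.
\]
The minimizer $k(c)$ is unique for all but finitely many $c>0$. It equals $G_0$ for $c<c^*$ and is smaller for $c>c^*$.

The thresholds $t_{gj}\ge0$ may depend on $G$ and on the data in any way. We use the following conditions, with limits in probability:
\begin{enumerate}[(i)]
\item $\max_{g,\,j\le s}t_{gj}\to0$;
\item $(n/\log n)^{1/2}\min_{g,\,j>s}t_{gj}\to\infty$;
\item $n^{-1}\log(1+\max_{g,j}t_{gj})\to0$.
\end{enumerate}
Thus the thresholds are small on the informative variables, exceed the noise level elsewhere, and are not exponentially large.

\begin{theorem}\label{th:main}
Let $a>0$ and $p/n\to c$. In Parts a--c, suppose that $0<c<\infty$ and that (i)--(iii) hold for each $G$ fitted.
\Part{a} Let $G=G_0$. If $c<c^*$, then w.h.p.\ every noise entry of $\hat\vartheta$ is zero, and $\hat\vartheta$ is consistent up to relabelling. If $c>c^*$, then $\min_g\hat\pi_g\to0$ in probability.
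\Part{b} Let $k(c)$ be unique and $G\ge k(c)$. Then exactly $k(c)$ fitted proportions stay bounded away from zero. Each other component has $\hat\pi_g=o_P(1)$, $n_g=o_P(n)$, and a mean with $\{1-o_P(1)\}p$ non-zero entries.
\Part{c} Let $k(c)$ be unique, and suppose that no best $k(c)$-approximation has a mean with a zero coordinate. Then $\hat G=k(c)$ w.h.p. The condition on the coordinates is not needed if the last term of \eqref{eq:alp} is omitted.
\Part{d} Suppose only (iii), and let $G\ge2$ and $2d_0/(G-1)<c\le\infty$. Then, for some $\beta>0$, $\hat\vartheta$ has at least $\beta p/\log n$ non-zero noise entries w.h.p.
\end{theorem}

The threshold in Part a does not depend on $a$, or on the choice of thresholds within (i)--(iii). Part b describes what replaces the lost clusters, and Part c gives the selected order. Part d shows that even weights built from the true support cannot go beyond linear growth if they satisfy (iii). Infinite weights, which delete variables in advance, are not covered.

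When $p$ is proportional to $n$, one cannot simply assume that the pilot is $\sqrt n$-consistent. The next theorem makes no assumption about its accuracy. We only ask that ties among unpenalized maximizers, including their labelling, be broken equivariantly under translations and rotations. For instance, one may take the lexicographically smallest membership matrix and give any empty component the grand mean.

\begin{theorem}\label{th:pilot}
Let $a>0$, $\gamma\ge0$ and $t_{gj}=\lambda_n|\tilde\mu_{gj}|^{-\gamma}$, where $\tilde\mu$ is the unpenalized maximum likelihood estimate with $G$ components, and
\begin{equation}\label{eq:window}
(\log n/n)^{(1+\gamma)/2}\ll\lambda_n\ll n^{-\gamma/2}.
\end{equation}
\Part{a} If $p/n\to c\in(0,\infty)$, then $\min_g\tilde\pi_g$ exceeds a positive constant w.h.p., and (i)--(iii) hold.
\Part{b} If, further, $k(c)$ is unique, then $\hat G\le k(c)$ w.h.p., with no condition on the best approximations.
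\Part{c} If $p/n\to\infty$, then $\hat G=1$ w.h.p.
\end{theorem}

The lower limit in \eqref{eq:window} has a simple source. With one component, the $j$th fitted entry is zero exactly when $|\bar x_{1j}|^{1+\gamma}\le\lambda_n$, so a tuning of at least that order is needed to remove all the noise variables. The tuning in the theorem of \citet{bm14} is smaller, and Theorem~\ref{th:pilot} does not cover it. Theorem~\ref{th:main}d does, because our proof of (iii) uses only the upper limit in \eqref{eq:window}.

In the same model, the BIC does not underestimate $G_0$ when $p\ll n/\log n$, and it selects one component when $p\gg n/\log n$ (Appendix~\ref{app:pilot}). The advantage of the ALPBIC is therefore real, but logarithmic. The next theorem shows that the limit is caused by the factor $\pi_g^a$.

\begin{theorem}\label{th:repair}
Suppose (i) and (ii) hold, $G=G_0$ and $p=O(n^\kappa)$ for any fixed $\kappa$. Either let $a=0$, or let $a>0$ and maximize \eqref{eq:pen} subject to $\min_g\pi_g\ge\epsilon$, where $\epsilon>0$ is fixed and smaller than every true proportion. Then w.h.p.\ every noise entry of the maximizer is zero, and the maximizer is consistent up to relabelling.
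\end{theorem}

The plain LASSO with $(\log n/n)^{1/2}\ll\lambda_n\ll1$ satisfies (i) and (ii). Consistency here is in line with \citet{pham}, and we include the theorem for contrast. The constraint is inactive w.h.p., so \eqref{eq:pen} has a good local maximizer for every $\kappa$. Beyond $c^*$, this is no longer the global one.

\section{Examples}\label{se:ex}
\subsection{Overview}
We give two analytical examples, with proofs in Appendix~\ref{app:ex}. Both take $s=1$, $f_0=\frac12N(-\Delta,1)+\frac12N(\Delta,1)$ with $\Delta>0$, $a=1$, and the thresholds of Theorem~\ref{th:pilot}. With $Z$ standard Gaussian,
\[
c^*=2D_1=2\,\E\log\cosh(\Delta^2+\Delta Z)-\Delta^2=\Delta^2-2\mathcal{I},
\]
where $\mathcal{I}\in(0,\log2)$ is the mutual information between $u_i$ and its label. By Theorems~\ref{th:main} and~\ref{th:pilot}, w.h.p.\ the ALPBIC selects two components if $0<c<c^*$ and one if $c>c^*$.

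\subsection{An Accurate Pilot}
The penalty can destroy a clustering that maximum likelihood has already found.

\begin{proposition}\label{pr:pilot}
Let $G=2$ and $p/n\to\Delta^2$, and assign each observation to its most probable component. W.h.p.\ the unpenalized fit misclassifies a fraction of at most $20/\Delta$ of the sample, up to relabelling. The penalized fit puts all but $o_P(n)$ observations in one cluster.
\end{proposition}

For large $\Delta$, the adaptive LASSO step thus turns a nearly perfect clustering into one whose adjusted Rand index tends to zero.

\subsection{The Conventional Update}
In their computations, \citet{bm14} replace the exact update of the proportions by $\pi_g=n_g/n$. With identity covariance, their update of the means is $\mu_{gj}=\sign(\bar x_{gj})(|\bar x_{gj}|-t_{gj})_+$. The degenerate fits survive this change.

\begin{proposition}\label{pr:em}
Let $G=2$ and $p/n\to c\in(c^*,\infty)$, and fix $\epsilon>0$. Alternate these updates with E-steps, starting from the partition that puts $x_1$ alone in component 2. W.h.p.\ every iterate has $\pi_2\le2/n$, and has a larger value of $\lik_{\rm pen}$ than every parameter with $\min_g\pi_g\ge\epsilon$.
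\end{proposition}

A search that includes this start, and keeps the fit with the largest penalized likelihood, therefore loses a cluster too.

\section{Summary}
For a fixed sparse mixture with known identity covariance and tuning as in \eqref{eq:window}, the globally maximized penalized likelihood behind the ALPBIC breaks down at $p/n=c^*$. Each lost cluster is exchanged for a dense component of vanishing proportion. Under (i) and (ii), deleting the factor $\pi_g$ from the penalty, or bounding the proportions below, restores sparsity and consistency for all polynomial growth.

Several questions remain. With an estimated common covariance, Theorem~\ref{th:finite}c gives a barrier that is linear in $n$, but we have not found the exact constant. We have not treated the case $c=c^*$, the choice of the number of factors, or how often random starts reach the degenerate fits.

\appendix
\section{Derivation of the Finite-Sample Bounds}\label{app:finite}
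Take $g\ne h$, ordered so that $P_h(\hat\mu_h)\le P_g(\hat\mu_g)$. Moving mass from $g$ to $h$ then does not increase the penalty.

For Part a, suppose $\hat\pi_g>0$ and put $\epsilon=\min\{\hat\pi_g,n_g/(nB)\}$. Give component $g$ the proportion $\epsilon$ and the mean $\bar x_g$, and pass its remaining mass to $h$. The penalty rises by at most $n\epsilon B\le n_g$. By \eqref{eq:var} with $z$ unchanged, the log-likelihood changes by at least
\[
\tfrac12n_g\|\bar x_g-\hat\mu_g\|^2_{\hat\Sigma_g}+n_g\log(\epsilon/\hat\pi_g).
\]
Since $\epsilon/\hat\pi_g\ge n_g/(nB)$, optimality gives the bound for $g$. Taking $h$ to minimize $P_h(\hat\mu_h)$ proves Part a.

For Parts b and c, note that $x\log(enB/x)$ increases on $(0,n]$. In particular, $\log(enB)\le n\log(eB)$. Both claims are therefore trivial unless $p>2\log(enB)$, which we now assume. All norms below are $\|\cdot\|_{\hat\Sigma}$, and $\phi_0=\phi(0\mid0,\hat\Sigma)$.

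Stationarity in the scale of $\hat\Sigma$ gives $\sum_{i,k}z_{ik}\|x_i-\hat\mu_k\|^2=np$. Because $\sum_kz_{ik}\log(\hat\pi_k/z_{ik})\le0$, equality in \eqref{eq:var} implies $\log\lik(\hat\vartheta)\le n(\log\phi_0-p/2)$.

Let $f^-$ be the density obtained by moving all the mass of $g$ to $h$. The same density results from replacing $\hat\mu_g$ by $\hat\mu_h$. By \eqref{eq:var}, the loss in log-likelihood is at most $L/2$, where
\[
L=n_g\big(\|\bar x_g-\hat\mu_h\|^2-\|\bar x_g-\hat\mu_g\|^2\big),
\]
and $L=0$ if $n_g=0$. The penalty has not risen, so by optimality the likelihood has not risen either. Hence $\log f^-(x_i)\le\log\phi_0-p/2$ for some $i$.

Now reuse component $g$ to form $(1-\epsilon)f^-+\epsilon\phi(\cdot\mid x_i,\hat\Sigma)$, with $\epsilon=1/(nB)$. Observation $i$ gains at least $p/2+\log\epsilon$. The others together lose at most $-(n-1)\log(1-\epsilon)\le n\epsilon$, and the penalty rises by at most $n\epsilon(B-1)$. Optimality of $\hat\vartheta$ gives
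\begin{equation}\label{eq:L}
L\ge p-2\log(enB).
\end{equation}
In particular, $n_g>0$. By the triangle inequality and the bound of Part a for this $g$,
\[
\sqrt n\,\|\hat\mu_g-\hat\mu_h\|\ge\sqrt{p-2\log(enB)}-\sqrt{2n_g\log(enB/n_g)}\ge\sqrt p-2\sqrt{2n\log(eB)},
\]
which is Part b. For Part c, stationarity in $\mu_g$ bounds the $j$th entry of $n_g\hat\Sigma^{-1}(\bar x_g-\hat\mu_g)$ by $n\hat\pi_gt_{gj}$ in absolute value. Therefore
\[
L=n_g\|d\|^2+2n_gd^\top\hat\Sigma^{-1}(\bar x_g-\hat\mu_g)\le n\|d\|^2+2nP_g(d),
\]
and \eqref{eq:L} completes the proof.

\section{Proof of the Asymptotic Properties}
\subsection{Preliminaries}
The letter $C$ denotes constants that may depend on $f_0$, $G$, $a$, $\kappa$ and $c$, but not on $n$, $\epsilon$, $\delta$ or $\alpha$. Subtracting the log-likelihood of $N(0,I_p)$, we work with
\[
\ell(\vartheta)=\sum_i\log\sum_g\pi_g\exp(\mu_g^\top x_i-\|\mu_g\|^2/2),\qquad Q=\ell-\mathrm{pen},
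\]
where $\mathrm{pen}$ is the penalty in \eqref{eq:pen}. The ALPBIC is shifted accordingly. Inequality \eqref{eq:var} becomes
\begin{equation}\label{eq:var2}
\ell\ge\sum_gS_g+\sum_gn_g\log\pi_g-\sum_{i,g}z_{ig}\log z_{ig},\qquad
S_g=\sum_iz_{ig}\Big(\mu_g^\top x_i-\frac{\|\mu_g\|^2}2\Big).
\end{equation}
The last two terms have a non-positive sum, so $\ell\le\sum_gS_g$ at the posterior probabilities. For fixed $\pi$ and $z$, the right side of \eqref{eq:var2} less the penalty is maximized by
\begin{equation}\label{eq:soft}
\mu_{gj}=\sign(\bar x_{gj})\big(|\bar x_{gj}|-n\pi_g^at_{gj}/n_g\big)_+ .
\end{equation}
Thus the means may be confined to a compact cube, maximizers exist, and every maximizer of $Q(\pi,\cdot)$ satisfies \eqref{eq:soft} in its non-empty components.

We use two standard facts \citep{ds}. A 1-Lipschitz function of a standard Gaussian vector exceeds its mean by $b$ with probability at most $e^{-b^2/2}$. An $n\times p$ standard Gaussian matrix has expected operator norm at most $\sqrt n+\sqrt p$. Hence, w.h.p., the data matrix $X$ satisfies $\max|x_{ij}|\le n$ and, for all $\mu$ and all non-zero $v\in[0,1]^n$,
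\begin{equation}\label{eq:op}
\sum_iv_i\Big(\mu^\top x_i-\frac{\|\mu\|^2}2\Big)\le\frac{\|X^\top v\|^2}{2\sum_iv_i}\le\frac{\|X\|^2}2\le C(n+p).
\end{equation}
We work on this event. Let $\mu^\circ$ denote $\mu$ with its noise entries set to zero, and let $r(\mu)$ be the number of non-zero noise entries.

\begin{lemma}\label{le:wald}
Best $k$-approximations exist, and the supremum of $n^{-1}\ell(\pi,\mu^\circ)$ over $k$-component mixtures tends to $d_0-D_k$ in probability. If $k=1$ or $D_k<D_{k-1}$, the parameters of the best $k$-approximations form a compact set, and any sequence attaining the supremum up to $o_P(1)$ approaches this set in probability.
\end{lemma}
\begin{proof}
This is Wald's argument \citep[Section 5.2.1]{vdv}. Let each mean range over $\mathbb{R}^s\cup\{\infty\}$, a mean at infinity contributing zero density. The parameter space is then compact, and $\log f(u)\in[-\infty,0]$ is continuous in the parameter. By monotone convergence, the expected supremum of $\log f(u)$ over a shrinking neighbourhood decreases to $\E\log f(u)$. So $\E\log f(u)$ attains its maximum on each closed set. By a finite subcover and the law of large numbers, the average log-likelihood on that set is uniformly at most this maximum plus $o_P(1)$. The law of large numbers at a maximizer gives the reverse bound. A maximizer puts no mass at infinity, and it has no empty component if $D_k<D_{k-1}$. Applying the uniform bound outside a neighbourhood of the maximizers proves the last claim.
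\end{proof}

Characteristic functions show that a Gaussian location mixture determines its mixing distribution. Hence $D_k>0$ for $k<G_0$, and the best $G_0$-approximations are the relabellings of the truth.

\begin{lemma}\label{le:net}
There is a constant $C_1$ such that, w.h.p., for all $\pi$ and all $\mu\in[-n,n]^{Gp}$,
\[
\ell(\pi,\mu)-\ell(\pi,\mu^\circ)\le C_1r(\mu)\log n.
\]
\end{lemma}
\begin{proof}
The claim is trivial when $r(\mu)=0$. Fix a parameter. Let $\nu_g$ be the noise part of $\mu_g$, and let $z^\circ$ be the posterior probabilities under $(\pi,\mu^\circ)$, which depend only on the $u_i$. The exponential of the left side is
\[
\prod_i\sum_gz^\circ_{ig}\exp(\nu_g^\top y_i-\|\nu_g\|^2/2),
\]
which has expectation one. The left side therefore exceeds $b$ with probability at most $e^{-b}$.

To discretize, write $\pi_g\propto e^{b_g}$ with $\max_gb_g=0$; the normalizing constant cancels in the difference. Every exponent $\mu_g^\top x_i-\|\mu_g\|^2/2$ is at most $K=2pn^2$ in absolute value. Raising each $b_g<-3K$ to $-3K$ thus changes the difference by at most $2nGe^{-K}$. On the remaining box, the difference has a Lipschitz constant polynomial in $n$. We may therefore round all parameters towards zero, to a grid of polynomially small mesh, with a total error of at most one. For $r\ge1$, at most $n^{C'r}$ grid points have $r$ or fewer non-zero noise entries, for some constant $C'$. A union bound with $b=(C'+1)r\log n$ leaves a failure probability of at most $\sum_{r\ge1}n^{-r}\to0$.
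\end{proof}

\begin{lemma}\label{le:zero}
On the event of Lemma~\ref{le:net}, suppose that $\mu$ maximizes $Q(\pi,\cdot)$ and that $T=\min_{g,\,j>s}\pi_g^at_{gj}$ satisfies $nT^2>2C_1\log n$. Then $r(\mu)=0$.
\end{lemma}
\begin{proof}
Obtain $\mu^+$ by replacing each non-zero noise entry $\mu_{gj}$ by $\bar x_{gj}$. By \eqref{eq:soft}, the support is unchanged and each such entry moves by at least $nT/n_g$. By \eqref{eq:var2},
\[
\ell(\pi,\mu^+)-\ell(\pi,\mu)\ge\sum_{g,j}\frac{n_g}2(\mu^+_{gj}-\mu_{gj})^2\ge r(\mu)\frac{nT^2}2.
\]
Also $\ell(\pi,\mu)\ge\ell(\pi,\mu^\circ)$, because $\mu$ is optimal and the penalty of $\mu^\circ$ is no larger. Lemma~\ref{le:net} applied to $\mu^+$ gives $r(\mu)nT^2/2\le C_1r(\mu)\log n$, so $r(\mu)=0$.
\end{proof}

Optimizing the means and applying Lemmas~\ref{le:zero} and~\ref{le:wald}, we find under (ii) that, for fixed $\epsilon>0$ and any $k$ of the component labels,
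\begin{equation}\label{eq:large}
\sup\{Q(\vartheta):\ k\text{ components, all }\pi_g\ge\epsilon\}\le n(d_0-D_k)+o_P(n).
\end{equation}

\subsection{Small Components}
For $0<\alpha\le1$ and $Z$ standard Gaussian, define
\[
\psi(\alpha)=\inf_{b\ge0}\{\alpha b+\E(Z^2-b)_+\}.
\]
The function being minimized has value $1$ and slope $\alpha-1$ at $b=0$. Hence $\psi\le1$, with $\psi(\alpha)<1$ for $\alpha<1$. Also $\psi(\alpha)\to0$ as $\alpha\to0$.

\begin{lemma}\label{le:small}
Fix $\alpha,\delta\in(0,1]$. W.h.p., for every $v\in[0,1]^n$ with $\sum_iv_i\le\delta n$ and every $\mu\in\mathbb{R}^p$ with at most $\alpha p$ non-zero entries,
\[
\sum_iv_i\Big(\mu^\top x_i-\frac{\|\mu\|^2}2\Big)\le\frac12\Big\{\sqrt{\psi(\alpha)p}+C\sqrt{n\delta\log(e/\delta)}\Big\}^2.
\]
\end{lemma}
\begin{proof}
The left side is linear in $v$, so it suffices to consider indicators of non-empty sets $A$ with $|A|\le\lceil\delta n\rceil$. There are at most $\exp\{2n\delta\log(e/\delta)\}$ of these. Let $\|x\|_{(\alpha)}$ be the Euclidean norm of the $\lfloor\alpha p\rfloor$ entries of $x$ that are largest in absolute value. The maximum over $\mu$ is $\frac12\||A|^{-1/2}\sum_{i\in A}x_i\|_{(\alpha)}^2$. The vector inside is a standard Gaussian vector $\xi_A$ plus a vector of length at most $C\sqrt{\delta n}$. For every $b\ge0$,
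\[
\|\xi_A\|_{(\alpha)}^2\le\alpha pb+\sum_j(\xi_{Aj}^2-b)_+,
\]
so $\E\|\xi_A\|_{(\alpha)}\le\sqrt{\psi(\alpha)p}$. Gaussian concentration and a union bound over $A$ finish the proof.
\end{proof}

\begin{lemma}\label{le:delete}
Let $p/n\to c\in(0,\infty)$. There is a function $\eta$, with $\eta(\epsilon)\to0$ as $\epsilon\to0$, such that the following holds w.h.p.\ for each small $\epsilon>0$ and each $\alpha\in(0,1]$. Let $\hat\vartheta$ maximize $Q$ for any thresholds $t_{gj}\ge0$, and let $J$ be any set of components with $\hat\pi_g<\epsilon$. Then $\sum_{g\in J}n_g\le\eta(\epsilon)n$. Moreover, deleting these components and giving their mass to one of the others produces a mixture $\vartheta^-$ with
\[
Q(\vartheta^-)\ge Q(\hat\vartheta)-|J|p/2-\eta(\epsilon)n.
\]
If a deleted mean has at most $\alpha p$ non-zero entries, then $\{1-\psi(\alpha)\}p/2$ may be added to the right side.
\end{lemma}
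\begin{proof}
Zero means give $Q=0$, so $Q(\hat\vartheta)\ge0$. In \eqref{eq:var2}, which is an equality at $\hat\vartheta$, each $S_g$ is at most $Cn$ and the entropy term is at most $n\log G$. Therefore
\[
\sum_gn_g\log(1/\hat\pi_g)+\mathrm{pen}(\hat\vartheta)\le Cn.
\]
It follows that $\sum_{g\in J}n_g\le\delta n$, where $\delta=C/\log(1/\epsilon)$. Choose $h$ with $n_h\ge n/G$. The same display gives $\hat\pi_h\ge e^{-CG}$, so $h\notin J$ for small $\epsilon$. By \eqref{eq:soft} and \eqref{eq:op}, $\|\hat\mu_h\|\le\|\bar x_h\|\le C$.

Move both the proportions and the membership probabilities of $J$ to $h$, and consider the terms of \eqref{eq:var2} in turn. We lose $\sum_{g\in J}S_g$. By Lemma~\ref{le:small}, each of these terms is at most $p/2+Cn\sqrt{\delta\log(e/\delta)}$, and $p$ may be replaced by $\psi(\alpha)p$ for a mean with at most $\alpha p$ non-zero entries. The term $S_h$ falls by at most $C\|X\|\sqrt{\delta n}+C\delta n\le C\sqrt\delta\,n$. The sum $\sum_gn_g\log\pi_g$ does not fall.

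The entropy term falls by at most $\sum_i\sum_{g\in J}H(z_{ig})\le GnH(\delta)$, where $H$ is the binary entropy. This holds because the old label is determined by the new label and the indicators of the components in $J$. Finally, the penalty rises by at most $\{(1+G\epsilon/\hat\pi_h)^a-1\}\,\mathrm{pen}(\hat\vartheta)\le C\epsilon n$. Each error term, divided by $n$, tends to zero with $\epsilon$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}
We first bound the maximum from below. Let $B=1+\max_{g,i}P_g(x_i)$ and $\epsilon_n=(nB)^{-1-1/a}$. By (iii), $\log(1/\epsilon_n)=o_P(n)$. Fix $k\le G$. For each $g>k$, give component $g$ the proportion $\epsilon_n$ and the observation $x_g$ as its mean. Give the remaining mass to a best $k$-approximation, padded with zeros.

The first $k$ components have penalty $o_P(n)$ by (i), and each of the others has penalty at most $n\epsilon_n^aB\le1$. Each of the $G-k$ chosen observations contributes at least $\log\epsilon_n+\|x_g\|^2/2=p/2+o_P(n)$ to $\ell$. The rest contribute at least $n(d_0-D_k)+o_P(n)$. With $M_G=\min_{k\le G}(2D_k+ck)$, we obtain
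\begin{equation}\label{eq:lower}
2Q(\hat\vartheta)/n\ge2d_0+cG-M_G+o_P(1).
\end{equation}

For the matching upper bound, fix a small $\epsilon$, and put $J=\{g:\hat\pi_g<\epsilon\}$ and $\hat k=G-|J|$. Lemma~\ref{le:delete} and \eqref{eq:large} give
\[
Q(\hat\vartheta)\le n(d_0-D_{\hat k})+(G-\hat k)p/2+\eta(\epsilon)n+o_P(n).
\]
Together with \eqref{eq:lower}, this yields
\begin{equation}\label{eq:key}
2D_{\hat k}+c\hat k\le M_G+2\eta(\epsilon)+o_P(1).
\end{equation}
If some mean in $J$ had at most $\alpha p$ non-zero entries, we could add $c\{1-\psi(\alpha)\}$ to the left side, which is already at least $M_G$. So, for each $\alpha<1$ and all sufficiently small $\epsilon$, w.h.p.
\begin{equation}\label{eq:conc}
2D_{\hat k}+c\hat k=M_G,\ \text{and each mean in $J$ has more than $\alpha p$ non-zero entries.}
\end{equation}

Part b follows from \eqref{eq:conc} and the bound on $\sum_{g\in J}n_g$ in Lemma~\ref{le:delete}, since $\epsilon$ and $1-\alpha$ can be arbitrarily small.

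For Part a, suppose first that $c>c^*$. Then $G_0$ does not attain $M_{G_0}$, so $J$ is non-empty w.h.p.\ for every small $\epsilon$. Next suppose that $G=k(c)$, the minimizer being unique. Then $J$ is empty w.h.p., and Lemma~\ref{le:zero} shows that all noise entries vanish. By \eqref{eq:lower}, $\ell(\hat\vartheta)\ge n(d_0-D_G)+o_P(n)$. Since $G=1$ or $D_G<D_{G-1}$, Lemma~\ref{le:wald} shows that $\hat\vartheta$ approaches the set of best $G$-approximations. For $c<c^*$ we have $k(c)=G_0$, and Part a follows.

For Part c, note that the quantity subtracted last in \eqref{eq:alp} is non-negative, because $|x|+1/|x|\ge2$. At $G=k(c)$, the preceding paragraph and the condition on the coordinates show that the non-zero fitted entries lie among the first $s$ coordinates and are bounded away from zero and infinity w.h.p. By (i), that quantity is then $o_P(n)$. Since $\tilde\rho=O_P(1)$,
\[
\text{ALPBIC}/n\to2(d_0-D_{k(c)})\quad\text{at }G=k(c).
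\]
For any other $G$, use \eqref{eq:conc} with $\alpha=1/2$. If $J$ is non-empty, then $\tilde\rho\ge p/2$, and \eqref{eq:op} gives
\begin{equation}\label{eq:dense}
\text{ALPBIC}\le Cn-(p/2)\log n.
\end{equation}
This happens w.h.p.\ for every $G>k(c)$. If $G<k(c)$ and $J$ is empty, Lemmas~\ref{le:zero} and~\ref{le:wald} give $\text{ALPBIC}/n\le2(d_0-D_G)+o_P(1)$, and $D_G>D_{k(c)}$. Hence $\hat G=k(c)$ w.h.p. The condition on the coordinates was used only to bound the last term of \eqref{eq:alp}.

For Part d, repeat the first construction with $k=1$ and $\mu_1=0$. This needs only (iii), and gives, for $0<c\le\infty$,
\begin{equation}\label{eq:crude}
Q(\hat\vartheta)\ge(G-1)p/2+o_P(p).
\end{equation}
Lemmas~\ref{le:wald} and~\ref{le:net} give $Q(\hat\vartheta)\le nd_0+o_P(n)+C_1r(\hat\mu)\log n$. Comparing the two bounds proves Part d.

\subsection{Proof of Theorem~\ref{th:pilot}}\label{app:pilot}
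Write each $x_i$ as its component mean plus $e_i\sim N(0,I_p)$. The average $\bar e\sim N(0,I_p/n)$ is independent of $(x_i-\bar e)_{i\le n}$. By translation equivariance, $\tilde\mu_g$ is $\bar e$ plus a function of these differences. Therefore
\begin{equation}\label{eq:anti}
\Prob(|\tilde\mu_{gj}|\le b/\sqrt n)\le b\quad\text{for all $g$, $j$ and $b>0$.}
\end{equation}
Since $\lambda_nn^{\gamma/2}\to0$, this gives (i). A union bound gives $\min_{g,j}|\tilde\mu_{gj}|\ge1/(np)$ w.h.p., and hence (iii). Both conclusions hold for any polynomial $p$.

Now let $p/n\to c\in(0,\infty)$. To bound the pilot proportions below when $G\ge2$, we show that an unpenalized extra component can always gain appreciably more than $p/2$. Fix a small $\delta$, put $m=\lfloor\delta n\rfloor$, and take $\lfloor1/(3\delta)\rfloor$ disjoint blocks of $3m$ observations. In each block, let $w$ be the sum of the first $m$ vectors $y_i$, and split the other $2m$ observations into pairs. Form a set $A$ from the first $m$ observations and the member of each pair with the larger value of $w^\top y_i$.

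Let $\omega>0$ be the expected maximum of two independent standard Gaussians. The component of $\sum_{i\in A}y_i$ along $w$ is $\sqrt{mp}+\omega m+o_P(n)$. The selection does not affect the orthogonal component, which has squared length $mp+o_P(n^2)$. Hence, in every block,
\[
\frac1{2|A|}\Big\|\sum_{i\in A}x_i\Big\|^2\ge\frac p2+\frac\omega2\sqrt{c\delta}\,n+o_P(n).
\]

Take any mixture with $G-1$ components, and let $\ell_i$ be the $i$th term of its $\ell$. By \eqref{eq:op},
\[
\sum_i(\ell_i)_+\le\sum_g\sum_i(\mu_g^\top x_i-\|\mu_g\|^2/2)_+\le Cn,
\]
so some block has $\sum_{i\in A}\ell_i\le C\delta n$. Add a component with proportion $\delta$, centred at the average of this $A$. Bound the new density below by the new component on $A$, and by $1-\delta$ times the old density elsewhere. The gain in $\ell$ is at least
\[
\frac p2+n\Big\{\frac\omega2\sqrt{c\delta}-C\delta\log(1/\delta)\Big\}+o_P(n),
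\]
uniformly over the starting mixture. For small enough $\delta$, this exceeds $p/2+\beta n$ w.h.p., for some $\beta>0$.

Choose $\epsilon$ with $\eta(\epsilon)<\beta$. If some $\tilde\pi_g<\epsilon$, then Lemma~\ref{le:delete} with zero thresholds deletes that component at a cost of at most $p/2+\eta(\epsilon)n$. Adding the component just constructed would then exceed the maximum likelihood. Hence $\min_g\tilde\pi_g\ge\epsilon$ w.h.p.

At the unpenalized maximum, $n_g=n\tilde\pi_g$ and $\tilde\mu_g=\bar x_g$, so $\|\tilde\mu_g\|=O_P(1)$ by \eqref{eq:op}. The law of the noise part of $\tilde\mu_g$ is rotation invariant. Its largest entry in absolute value is therefore $O_P(\sqrt{\log n/n})$. With the lower limit in \eqref{eq:window}, this proves (ii) and Part a.

For Parts b and c, consider first $G=1$, where $\hat\mu_{1j}=\bar x_{1j}(1-\lambda_n|\bar x_{1j}|^{-1-\gamma})_+$. By \eqref{eq:window}, the entries for variables with zero expectation all vanish w.h.p., and the others converge to non-zero limits. Since $\ell(\hat\vartheta)\ge0$, we have $\text{ALPBIC}\ge-o_P(n)$ at $G=1$. Comparison with \eqref{eq:dense} proves Part b.

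If $p/n\to\infty$ and $G\ge2$, choose $\alpha$ with $G\psi(\alpha)<1$. If every fitted mean had at most $\alpha p$ non-zero entries, Lemma~\ref{le:small} with $\delta=1$ would give $\ell(\hat\vartheta)\le G\psi(\alpha)p/2+o(p)$, contrary to \eqref{eq:crude}. So w.h.p.\ $\tilde\rho\ge\alpha p$ and $\text{ALPBIC}\le Cp-\alpha p\log n$. This proves Part c.

The statements about the BIC in Section~\ref{se:asymp} follow from the same bounds. The maximized $\ell$ lies in $[0,C(n+p)]$, so the BIC selects one component if $p\log n\gg n$. If $p\log n=o(n)$, Lemmas~\ref{le:wald} and~\ref{le:net} show that the shifted BIC, divided by $n$, tends to $2(d_0-D_G)$, which rules out $G<G_0$.

\subsection{Proof of Theorem~\ref{th:repair}}
In both cases $\pi_g^a$ is bounded below, so (ii) and Lemma~\ref{le:zero} remove all noise entries. The true parameter $\vartheta_0$ is feasible, so (i) gives $\ell(\hat\vartheta)\ge Q(\vartheta_0)=nd_0+o_P(n)$. Lemma~\ref{le:wald} now gives consistency.

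\section{Proofs for the Examples}\label{app:ex}
\begin{proof}[Proof of Proposition~\ref{pr:pilot}]
Since $\Delta^2>c^*$, Theorem~\ref{th:main}b gives a penalized component with $n_g=o_P(n)$. At most $2n_g$ observations are assigned to it.

For the pilot, we may assume $\Delta\ge1$. Let $\bar u_g$ be the first coordinate of $\bar x_g$, let $W=\sum_{i,g}z_{ig}(u_i-\bar u_g)^2$, and let $Y$ be the matrix of the $y_i$. From $\ell\le\sum_gS_g$ and the argument of \eqref{eq:op} applied to $Y$,
\[
\ell(\tilde\vartheta)\le\tfrac12\Big(\sum_iu_i^2-W\Big)+\|Y\|^2\le\tfrac n2(\Delta^2+1)-\tfrac12W+n(1+\Delta)^2+o_P(n).
\]
Using the true labels, their class averages and equal proportions in \eqref{eq:var2} gives $\ell(\tilde\vartheta)\ge n\Delta^2/2+p-n\log2+o_P(n)$. Hence $W\le(5+4\Delta)n$ w.h.p.

Let $\theta_i=\pm\Delta$ be the true component mean of $u_i$, and let $g(i)$ be its assigned cluster. Because $z_{i,g(i)}\ge1/2$, w.h.p.
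\[
\sum_i(\theta_i-\bar u_{g(i)})^2\le4W+2\sum_i(u_i-\theta_i)^2\le(23+16\Delta)n.
\]
A cluster with $n_+$ and $n_-$ members of the two classes contributes at least $2\Delta^2\min(n_+,n_-)$ to the left side. The minorities in the two clusters thus make up a fraction of at most $19.5/\Delta$ of the sample. If the two majorities differ, this fraction is the misclassification rate. Otherwise it is $1/2-o_P(1)$, while the misclassification rate is at most $1/2$. The bound $20/\Delta$ holds w.h.p.\ in either case.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:em}]
Let $\mathcal Z$ be the set of membership matrices within $e^{-p/4}$ of the starting one in every entry. All estimates below are uniform over $\mathcal Z$. The averages $\bar x_2$ and $\bar x_1$ are exponentially close to $x_1$ and to the average of $x_2,\dots,x_n$, respectively, and $n\pi_2\to1$. By (i) and (ii), the updated $\mu_1$ has no non-zero noise entry w.h.p., has norm $o_P(1)$, and incurs a penalty of $o_P(n)$.

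By \eqref{eq:anti}, $\max_j\Prob(t_{2j}>b)\to0$ for each $b>0$. Since
\[
\E\min(t_{2j},|x_{1j}|)^2\le b^2+\{\E x_{1j}^4\,\Prob(t_{2j}>b)\}^{1/2}
\]
and soft-thresholding is 1-Lipschitz, the updated $\mu_2$ satisfies $\|\mu_2-x_1\|^2=o_P(p)$. Its penalty is $n\pi_2(\bar x_2-\mu_2)^\top\mu_2=o_P(p)$.

Uniformly in $i$, we now have $\|x_i-\mu_1\|^2=p+o_P(p)$, and $\|x_i-\mu_2\|^2=2p+o_P(p)$ for $i\ge2$. The next membership matrix is therefore within $\exp\{-p/2+o_P(p)\}$ of the starting one. So w.h.p.\ the iteration maps $\mathcal Z$ into itself, and every iterate has $Q\ge p/2+o_P(n)$. By \eqref{eq:large}, every parameter with $\min_g\pi_g\ge\epsilon$ has $Q\le nd_0+o_P(n)$. In this example $d_0=D_1=c^*/2<c/2$, which completes the proof.
\end{proof}

\end{document}
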